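# SHARP DEGREE THRESHOLDS FOR EMPIRICAL LIKELIHOOD IN UNIVARIATE POLYNOMIAL REGRESSION: A POTENTIAL-THEORETIC METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this paper, we determine how far the empirical likelihood (EL) expansion used by Zhu, Lin, and Chen (2010) extends from bounded bases to polynomial bases. We assume sub-Gaussian errors with bounded conditional density and continuous sign probability, a negligible truncation bias, and a degree $N=o(n)$ that grows at least like a power of $n$. Suppose the design density on $[-1,1]$ is $(1-|x|)^a$, $a\ge0$, times a positive continuous function. We show that the EL statistic exceeds its quadratic approximation by a boundary term $\kappa N^2(N/n)^{2/(2a+1)}$, up to errors that are of smaller order or are $o_p(\sqrt N)$. The constant $\kappa$ is explicit and depends on the errors only through their signs. Hence the expansion and Wilks' theorem hold if and only if $N=o(n^{4/(6a+7)})$. The exponent is $4/7$ for the uniform design, and it is below $1/3$ when $a>5/6$. For a normal design with constant sign probability, Wilks' theorem fails at every power of $n$. We also give examples in which the adaptive region with a $U$-statistic radius has limiting coverage zero.

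*Key words and phrases:* Confidence region, empirical likelihood, logarithmic potential, polynomial regression, Wilks' theorem.

## 1. Introduction

Empirical likelihood (EL), introduced by Owen (1988), produces confidence regions whose shape is chosen by the data. In nonparametric regression it can be applied to the first $N$ coefficients of a series expansion, and it then matters how fast $N$ may grow. Hjort, McKeague, and Van Keilegom (2009) obtained a normal limit for bounded estimating functions when $N=o(n^{1/3})$. Chen, Peng, and Qin (2009) came close to $n^{1/2}$ under a linear factor structure. Recently, Shen and Xu (2026) reached $N=o\{(n/\log n)^{2/3}\}$ for estimating functions that are uniformly sub-Gaussian in all directions, nearly the range found by Portnoy (1988) for exponential families. Other sufficient conditions are in Donald, Imbens, and Newey (2003) and Peng and Schick (2013).

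Zhu, Lin, and Chen (2010), hereafter ZLC, combined EL with the $U$-statistic radius of Robins and van der Vaart (2006). Their construction rests on their Lemma 3.1, by which the EL statistic equals a quadratic form up to $o_p(\sqrt N)$ when the basis is uniformly bounded and $N\asymp n^\delta$, $\delta<1/3$. They list polynomials among the possible bases, note that these are not uniformly bounded, and remark that other conditions can take the place of boundedness.

We find exactly how far this remark can be carried for a scalar covariate. Under conditions (C1)–(C3) below, the expansion holds for $\delta<4/(6a+7)$ and for no other $\delta\in(0,1)$, where $a$ is the order to which the design density vanishes at the endpoints. For the uniform design, $1/3$ thus improves to $4/7$, but not to $2/3$. For the design density $3(1-x^2)/4$, the expansion already fails at $\delta=4/13$. The cause is a term produced by a vanishing fraction of the observations, and we compute it with its constant. To our knowledge, neither this term nor these thresholds have been obtained before.

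The mechanism is related to Runge's phenomenon. The growth of polynomials that are bounded on a deterministic grid was studied by Ehlich and Zeller (1964), Coppersmith and Rivlin (1992), Rakhmanov (2007), and Adcock, Platte, and Shadrin (2019). The scale $m$ in (2.3) appears in the last of these papers. We borrow the constrained equilibrium measures of Rakhmanov (1996), written as mixtures of arcsine laws in the manner of Buyarov and Rakhmanov (1999). In our problem the constraints are random and one-sided, and the role of the grid is played by the sign changes of the errors. We must also separate the exponentially large boundary part of the Lagrange multiplier from its small interior part.

Section 2 gives the model and the conditions. Section 3 states the boundary term and the thresholds, and Section 4 applies them to confidence regions. All proofs are in Section 5.

## 2. Model and Dual Form of the EL Ratio

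Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. observations from
$$Y=r(X)+\varepsilon,$$
where $X$ is real with distribution $F$. Let $P_N=(1,p_1,\ldots,p_N)'$ consist of the orthonormal polynomials of $F$, and let $\Pi_N$ be the space of polynomials of degree at most $N$. Put
$$\boldsymbol\theta_N=E\{YP_N(X)\},\qquad r_N=P_N'\boldsymbol\theta_N,\qquad \tilde\varepsilon_i=Y_i-r_N(X_i).$$
The EL statistic at the true coefficient vector is $W_N=-2\log\Re(\boldsymbol\theta_N)$, where
$$\Re(\boldsymbol\theta_N)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_iw_i=1,\ \sum_iw_iP_N(X_i)\tilde\varepsilon_i=0\Big\}.$$

The quadratic form of ZLC is $R_N=n(\hat{\boldsymbol\theta}_N-\boldsymbol\theta_N)'M_N(\hat{\boldsymbol\theta}_N-\boldsymbol\theta_N)$. Here $\hat{\boldsymbol\theta}_N$ is the least squares estimator, $M_N=\Phi_N\Sigma_N^{-1}\Phi_N$, and
$$\Phi_N=\frac1n\sum_iP_N(X_i)P_N'(X_i),\qquad \Sigma_N=\frac1n\sum_i\tilde\varepsilon_i^{\,2}P_N(X_i)P_N'(X_i).$$

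Call $\lambda\in\Pi_N$ *feasible* if $\lambda(X_i)\tilde\varepsilon_i>-1$ for all $i$. By convex duality (Owen (2001)),
$$W_N=\sup_{\lambda\text{ feasible}}\ 2\sum_i\log\{1+\lambda(X_i)\tilde\varepsilon_i\},\tag{2.1}$$
where both sides may be infinite. Direct maximization gives
$$R_N=\max_{\lambda\in\Pi_N}\sum_i\{2\lambda(X_i)\tilde\varepsilon_i-\lambda^2(X_i)\tilde\varepsilon_i^{\,2}\}.\tag{2.2}$$

Throughout, $n^{\delta_0}\le N\le n$ for some fixed $\delta_0>0$. We use the following conditions.

**(C1)** There is a constant $C_0$ such that, given $X=x$, the error has mean zero, has a density bounded by $C_0$, and satisfies $E\{\exp(\varepsilon^2/C_0)\mid X=x\}\le2$. The probability $p(x)=P(\varepsilon>0\mid X=x)$ is a continuous function of $F(x)\in[0,1]$.

**(C2)** $r-r_N\to0$ uniformly on the support of $F$, and $nE\{r(X)-r_N(X)\}^2=o(\sqrt N)$.

**(C3)** $F$ has density $f_0(x)(1-|x|)^a$ on $[-1,1]$, where $a\ge0$ and $f_0$ is positive and continuous on $[-1,1]$.

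Condition (C1) allows heteroscedastic and skewed errors. Condition (C2) is automatic if $r$ is a fixed polynomial, so our negative results apply already at $r=0$. Define
$$q(x)=2p(x)\{1-p(x)\},\qquad b=2a+1,\qquad m=N(N/n)^{1/b}.\tag{2.3}$$
Thus $q(x)$ is the limiting probability that two neighboring errors near $x$ have opposite signs.

The following heuristic explains the role of $m$. Within distance $y$ of an endpoint there are about $ny^{a+1}$ observations, while the Chebyshev polynomial of degree $N$ has about $N\sqrt y$ zeros there. The two counts agree when both are of order $m$. On these outermost observations $\lambda$ can copy the signs of the errors and be as large as $e^{cm}$. Each of them then contributes order $m$ to (2.1), but at most one to (2.2).

We write $\ell=\log n$, and "w.h.p." means with probability tending to one. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

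## 3. The Boundary Term and the Thresholds

### 3.1. Expansion of the EL statistic

For an interval $I=[x_0-\rho,x_0+\rho]$, let $\omega_I$ be the arcsine law on $I$. Set $g_I(x)=\operatorname{arccosh}(|x-x_0|/\rho)$ off $I$, and $g_I=0$ on $I$. It is classical (Saff and Totik (1997)) that
$$\int\log|x-z|\,d\omega_I(z)=\log(|I|/4)+g_I(x).\tag{3.1}$$

Let $K$ be an integer with $N\le K\le n$. Let $I_t\subset[-n,n]$, $0<t\le K$, be nonrandom compact intervals that decrease in $t$, with $|I_K|\ge1/n$. Put
$$\mu=\int_0^K\omega_{I_t}\,dt,\qquad u=\int_0^Kg_{I_t}\,dt,\qquad \nu(J)=n\int_Jq\,dF.$$
The measure $\nu$ describes where the residuals change sign. The first lemma says that, when $\mu$ is matched to $\nu$, the feasible polynomials have envelope roughly $e^u$.

**Lemma 3.1.** *Assume* (C1) *and* (C2)*, and let $F$ have a bounded density and finite variance. Fix $\zeta>0$.*

(i) *Suppose $\zeta<1$ and $\mu\le\zeta\nu$. Then, w.h.p., every $\lambda\in\Pi_K$ with $\operatorname{sgn}(\tilde\varepsilon_i)\lambda(X_i)\ge-1$ for all $i$ satisfies*
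$$\log|\lambda(x)|\le u(x)+C\ell^3,\qquad |x|\le n.$$

(ii) *Suppose $\zeta>1$ and $\mu(J)\ge\zeta\nu(J)-1$ for every interval $J$ disjoint from $I_K$. Then, w.h.p., there is a $\lambda_1\in\Pi_K$ with $|\lambda_1|\le n^{-2}$ on $I_K$ and*
$$\lambda_1(X_i)\tilde\varepsilon_i\ge\exp\{u(X_i)-C\ell^3\}\qquad\text{whenever }X_i\notin I_K.$$

The second lemma treats the interior observations. It is stated for a nonrandom subspace $V\subset\mathbb R^n$ with orthogonal projection $H$, and a nonrandom set $\mathcal E$ of exceptional indices. Let $H_0$ be the projection onto the vectors of $V$ that vanish on $\mathcal E$.

**Lemma 3.2.** *Let $e=\xi+y$, with $y$ nonrandom. For $i\in\mathcal E$, suppose $\xi_i=0$ and $|y_i|\ge1$. For $i\notin\mathcal E$, suppose that $|y_i|\le1$, that $h_i=H_{ii}\le C\ell^{-3}$, and that the $\xi_i$ are independent, have mean zero and variance one, are uniformly sub-Gaussian, and have uniformly bounded densities. Put*
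$$v=H_0\xi,\qquad T=\xi'H_0\xi,\qquad A=\ell+\|y\|^2+\sum_{i\notin\mathcal E}h_i^2.$$
*Then the following hold, uniformly over such $V$, $\mathcal E$ and $y$.*

(i) *$\max_i|v_ie_i|=o_p(1)$ and $2\sum_i\log(1+v_ie_i)=T+O_p(A)$.*

(ii) *For fixed $C_1$, the supremum of $2\sum_i\log(1+w_ie_i)$ over $w\in V$ with $\max_i|w_i|\le C_1$ and $\min_iw_ie_i>-1$ is at most $T+O_p(A)$.*

(iii) *$\max_{w\in V}\sum_i(2w_ie_i-w_i^2e_i^2)=T+O_p(A)$.*

(iv) *If $\dim V=N+1$, then $T=N+O_p(\sqrt N+A)$. If also $A=o(\sqrt N)$, then $(T-N)/\sqrt{2N}\to\mathcal N(0,1)$ in distribution.*

Together, the two lemmas give the main result. Let
$$c_a=\frac{\Gamma(a+3/2)}{\sqrt{2\pi}\,\Gamma(a+1)},\qquad
\kappa=\frac{2a+1}{2(a+1)(2a+3)}\sum_{x=\pm1}\frac1{q(x)}\Big(\frac{c_a}{q(x)f_0(x)}\Big)^{2/(2a+1)}.$$

**Theorem 3.1.** *Assume* (C1)–(C3) *and $n^{\delta_0}\le N=o(n)$. Then*
$$W_N=R_N+\kappa m^2+o_p(m^2+\sqrt N),\tag{3.2}$$
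*and $R_N=N+O_p(\sqrt N)+o_p(m^2)$. If $N=O(n^\delta)$ for some $\delta<2/(2a+3)$, then $(R_N-N)/\sqrt{2N}\to\mathcal N(0,1)$ in distribution.*

### 3.2. Thresholds

**Corollary 3.1.** *Under the conditions of Theorem* 3.1*, the following are equivalent:*

(a) *$W_N=R_N+o_p(\sqrt N)$;*

(b) *$(W_N-N)/\sqrt{2N}\to\mathcal N(0,1)$ in distribution;*

(c) *$N=o(n^{4/(6a+7)})$.*

*If $N/n^{4/(6a+7)}\to s<\infty$, then, in distribution,*
$$\frac{W_N-N}{\sqrt{2N}}\to\mathcal N\Big(\frac{\kappa}{\sqrt2}\,s^{(6a+7)/(4a+2)},\,1\Big).\tag{3.3}$$
*If $s=\infty$, the left side tends to $+\infty$ in probability.*

**Example 3.1.** Take the uniform design, so that the basis is Legendre's, and let $p$ be constant. Then
$$\kappa m^2=\frac{N^4}{6q^3n^2},$$
which is $4N^4/(3n^2)$ for normal errors. The threshold is $n^{4/7}$. If $N\asymp n^\delta$ with $4/7<\delta<2/3$, the standardized quadratic form is asymptotically normal, while the standardized EL statistic diverges.

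**Example 3.2.** For the density $3(1-x^2)/4$ we have $a=1$, and the threshold is $n^{4/13}$. The range $\delta<1/3$ of ZLC therefore does not survive the removal of their conditions on the basis and on $M_N$, even for bounded responses. The exponent $4/(6a+7)$ tends to zero as $a$ grows.

**Example 3.3.** Fix $k\ge1$. Perturb the uniform error density on $[-1,1]$ by a small multiple of the sign function minus its $L_2[-1,1]$ projection on $\Pi_k$. This preserves the first $k$ moments but changes $q$, and hence $\kappa$. At or beyond the threshold, no centering determined by $n$, $N$, the design, and $k$ error moments can restore (b) for both laws.

Lemma 3.1 also applies to degrees proportional to $n$, and to an unbounded design.

**Theorem 3.2.** *Assume* (C1) *and* (C2)*, with $p$ constant.*

(i) *Let $X$ be uniform on $[-1,1]$ and $N/n\to s$. If $0<s<q$, then, in probability,*
$$\frac{W_N}{n^2}\to q\,\Psi(s/q),\qquad \Psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)-x^2.$$
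*If $s>q$, then $W_N=\infty$ w.h.p.*

(ii) *Let $X$ be standard normal and $n^{\delta_0}\le N=o(n)$. Then*
$$W_N\ge\{1-o_p(1)\}\,\frac{N^2}{2q\log(n/N)}.$$

Since $\Psi(x)\sim x^4/6$ as $x\to0$, part (i) agrees with Example 3.1. Its last assertion, which for symmetric errors follows from Wendel (1962), rules out in this setting the choice $N=n$ in Example 3.2 of ZLC. Part (ii) is a lower bound only. It shows that, for the Hermite basis, Wilks' theorem fails at $N\asymp n^\delta$ however small $\delta>0$ is.

## 4. Consequences for Confidence Regions

The classical region (2.7) of ZLC covers $\boldsymbol\theta_N$ when $|W_N-N|/\sqrt{2N}$ is at most the upper $\alpha/2$ normal quantile. Under the conditions of Theorem 3.1, Corollary 3.1 shows that its coverage tends to $1-\alpha$ exactly when (c) holds. The coverage tends to zero when $N/n^{4/(6a+7)}\to\infty$.

Their adaptive region (3.6) has a random radius and needs a separate argument. From an independent second sample of size $n'\asymp n$, form
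$$\hat R_N=\frac n{n'(n'-1)}\sum_{i\ne k}\{\hat{\boldsymbol\theta}_N-Y_iP_N(X_i)\}'M_N\{\hat{\boldsymbol\theta}_N-Y_kP_N(X_k)\}.$$
The region is
$$\hat C_n=\Big\{\boldsymbol\theta\in\Theta:\ -2\log\Re(\boldsymbol\theta_N)+n\sum_{j>N}\theta_j^2\le D^*\Big\},$$
where $D^*=\{(\hat R_N+\tau_{N,n}/\sqrt\alpha)_+^{1/2}+2\sqrt nB_N\}^2$ and $B_N^2=\sup_\Theta\sum_{j>N}\theta_j^2$. The quantity $\tau_{N,n}^2$ serves as a bound on the conditional variance of $\hat R_N$. We use only that, at $\boldsymbol\theta=0$,
$$\tau_{N,n}^2\le C(N\|M_N\|^2+\|M_N\|R_N).\tag{4.1}$$
As printed in ZLC, $\hat R_N$ has an extra factor $1/2$, and $\tau^2_{N,n}$ satisfies (4.1) with a factor of order $n$ to spare. The next result holds for either normalization.

Following their Example 3.3, take $\Theta=\{\boldsymbol\theta:\sum_j\theta_j^2j^{2\beta}\le L^2\}$ and $N\asymp n^{2/(4\beta+1)}$.

**Theorem 4.1.** *Let $\beta>1/4$ and $r=0$, and let $\varepsilon$ be uniform on $[-2,-1]\cup[1,2]$ and independent of $X$. Suppose that $X$ is standard normal, or that* (C3) *holds with $a>4\beta-3/2$. Then, with the polynomial basis, $P(0\in\hat C_n)\to0$ for every $\alpha\in(0,1)$.*

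This does not contradict Theorem 3.1 of ZLC, which assumes a bounded basis. It shows that no degree of smoothness $\beta>1/4$ makes the region honest for polynomial bases over all designs.

## 5. Proofs

By (C1), the conditional standard deviation $\sigma(x)$ of the error lies in $[c,C]$. The positive and negative parts of $\varepsilon$ have equal conditional means, and these are bounded below because the density is bounded. The Paley–Zygmund inequality and (C2) then give $P(\pm\tilde\varepsilon_i\ge c\mid X_i)\ge c$ for large $n$, and also $q\ge c$.

Under the conditions of Lemma 3.1, union bounds show that, w.h.p., for all $i\ne j$,
$$|X_i|\le n-1,\qquad|X_i-X_j|\ge n^{-3},\qquad n^{-2}\le|\tilde\varepsilon_i|\le\ell.\tag{5.1}$$
In particular, if $\lambda$ is feasible, then $\lambda/n^2$ satisfies the sign condition of Lemma 3.1(i).

Let $S(J)$ be the number of pairs of neighboring design points, both in $J$, whose residuals have opposite signs.

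**Lemma 5.1.** *Under the conditions of Lemma* 3.1*, fix $\eta>0$. Then, w.h.p., every interval $J$ satisfies*
$$|S(J)-\nu(J)|\le\eta\nu(J)+\ell^2,$$
*and contains at least $cnF(J)-\ell^2$ design points with $\tilde\varepsilon_i\ge c$, and at least that many with $\tilde\varepsilon_i\le-c$.*

**Proof.** Let $\psi_i\in[0,1]$ be a given function of $(X_i,Y_i)$. Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $F$, and extend to other intervals by monotonicity. W.h.p., for all $J$,
$$\Big|\sum_{X_i\in J}\psi_i-nE(\psi_1;X_1\in J)\Big|\le C\sqrt{nF(J)\ell}+C\ell.\tag{5.2}$$
This proves the second assertion.

Now condition on the design. The largest spacing of the $F(X_i)$ tends to zero in probability. By (C1) and (C2), the indicator of a sign change between $X_{(j)}$ and $X_{(j+1)}$ therefore has mean $q(X_{(j)})+o_p(1)$, uniformly in $j$. The indicators with $j$ of a given parity are independent. By Hoeffding's inequality, w.h.p., every sum of $k$ consecutive indicators is within $C\sqrt{k\ell}$ of its mean. The first assertion follows from (5.2) with $\psi_i=1$ and with $\psi_i=q(X_i)$, since $q\ge c$. ∎

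**Proof of Lemma 3.1.** We work on the events in (5.1) and Lemma 5.1. Put $c_\mu=\int_0^K\log(|I_t|/4)\,dt$.

*Step 1: a potential estimate.* Let $Q$ be a monic polynomial with all zeros in $[-n,n]$. Suppose its zero-counting measure $Z$ satisfies $|Z(J)-\mu(J)|\le C\ell^2$ for all intervals $J$. For $x,z\in[-n,n]$,
$$\log|x-z|=\log(2n)-\int_0^{2n}1\{|x-z|\le s\}\frac{ds}s.$$
Integrate this in $z$ against $Z-\mu$. The constant and the range $s\ge n^{-4}$ contribute $O(\ell^3)$. Next,
$$\mu([x-s,x+s])\le CK\sqrt{s/|I_K|}\le Cn^{3/2}\sqrt s,\tag{5.3}$$
so $\mu$ contributes $O(1)$ in the range $s<n^{-4}$. The contribution of $Z$ in that range is nonpositive, and it vanishes if no zero is closer to $x$ than $n^{-4}$. By (3.1),
$$\log|Q(x)|\le c_\mu+u(x)+C\ell^3\tag{5.4}$$
for all $|x|\le n$, and
$$\log|Q(x)|\ge c_\mu+u(x)-C\ell^3\tag{5.5}$$
if in addition no zero is closer to $x$ than $n^{-4}$.

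*Step 2: part* (i). Take $\eta<1-\zeta$ in Lemma 5.1. Then $S(J)\ge\mu(J)+2$ whenever $\mu(J)\ge D$, for a suitable integer $D=O(\ell^2)$. The measure $\mu$ is atomless with mass $K$, so we can cut $[-n,n]$ into consecutive intervals whose $\mu$-masses are integers in $[D,2D]$.

Each such interval $J$ contains $S(J)$ design points with alternating residual signs, starting with whichever sign we wish. Choose $\mu(J)$ points from each interval, and two more from the last. This gives points $z_0<\cdots<z_{K+1}$ with alternating residual signs $s_k$.

Step 1 applies to each $Q_k(x)=\prod_{j\ne k}(x-z_j)$. By (5.1) and (5.5),
$$w_k:=1/|Q_k(z_k)|\le\exp(-c_\mu+C\ell^3).$$
Since $\deg\lambda\le K$, the divided difference $\sum_k\lambda(z_k)/Q_k(z_k)$ is zero. The signs of the $Q_k(z_k)$ alternate, so $\sum_kw_ks_k\lambda(z_k)=0$. As $s_k\lambda(z_k)\ge-1$, it follows that $\sum_kw_k|\lambda(z_k)|\le2\sum_kw_k$. Lagrange's formula and (5.4) now give
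$$|\lambda(x)|\le\sum_kw_k|\lambda(z_k)|\,|Q_k(x)|\le2(K+2)\exp\{u(x)+C\ell^3\}.$$

*Step 3: part* (ii). For each neighboring pair with opposite residual signs that lies entirely on one side of $I_K$, place a simple zero at its midpoint. For the resulting polynomial $Q$, the product $Q(X_i)\tilde\varepsilon_i$ has constant sign on each side of $I_K$. If the two signs differ, add a zero at the center of $I_K$.

Let $Z_0$ count these zeros. By Lemma 5.1 with $\eta<\zeta-1$, there is an $\eta'>0$ such that, for all intervals $J$,
$$Z_0(J)\le(1-\eta')\mu(J)+D,\qquad D=3\ell^2.$$
In particular $Z_0(\mathbb R)\le K$.

We make up the deficit with double zeros, which do not affect signs. Put $G(x)=(\mu-Z_0)((-\infty,x])$ and $G^*(x)=\sup_{z\le x}G(z)$. Then $-D\le G\le G^*\le G+D$. Insert double zeros so that $\lfloor(G^*(x)-D)_+/2\rfloor$ of them lie in $(-\infty,x]$. The total number of zeros in $(-\infty,x]$, with multiplicity, is now within $D+2$ of $\mu((-\infty,x])$. The degree is at most $Z_0(\mathbb R)+G(n)=K$.

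Finally, move any double zero that is closer than $n^{-4}$ to a design point out to distance $n^{-4}$ from it. By (5.3), the discrepancy remains $O(\ell^2)$. The resulting $Q$ satisfies (5.4) on $[-n,n]$, and (5.5) at every $X_i\notin I_K$. Since $u=0$ on $I_K$ and $|\tilde\varepsilon_i|\ge n^{-2}$, we may take $\lambda_1=\pm Q\exp(-c_\mu-C'\ell^3)$ with $C'$ large. ∎

**Proof of Lemma 3.2.** Let $k_{ij}$ be the entries of $H_0$, and put $k_i=k_{ii}$. Then $k_i\le H_{ii}$, $k_i=0$ on $\mathcal E$, $\sum_jk_{ij}^2=k_i$, and $|k_{ij}|\le(k_i+k_j)/2$. The last inequality holds for $H$ as well.

Each $v_i$ is sub-Gaussian with scale $C\sqrt{k_i}$, and $v_i=0$ on $\mathcal E$. Hence $\max|v_i|=O_p(1/\ell)$, while $\max|\xi_i|=O_p(\sqrt\ell)$. This gives the first claim in (i), and we may assume $|v_ie_i|,|v_i\xi_i|\le1/2$ for all $i$.

Let $\phi(t)$ be either $2\log(1+t)$ or $2t-t^2$. In both cases $\phi(t)=2t-t^2+c_\phi t^3+O(t^4)$ for $|t|\le1/2$.

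*Step 1: a moment bound.* Put $\chi_i=\xi_i^2-E\xi_i^2$ and $\bar v_i=v_i-k_i\xi_i$, so that $\bar v_i$ is centered and independent of $\xi_i$. We have $E(\bar v_i\chi_i)^2\le Ck_i$ and, for $i\ne j$,
$$E(\bar v_i\chi_i\bar v_j\chi_j)=k_{ij}^2\,E\xi_i^3\,E\xi_j^3.$$
Writing $v\chi$ for the coordinatewise product, we get
$$E\|H(v\chi)\|^2\le C\sum_ik_i^2+C\sum_iH_{ii}k_i+C\sum_{i,j}|H_{ij}|k_{ij}^2\le CA.\tag{5.6}$$

*Step 2: the value at $v$.* We have
$$\phi(v_ie_i)-\phi(v_i\xi_i)=2v_iy_i+O\{v_i^2|y_i|(1+|\xi_i|)\}.$$
These differences sum to $O_p(A)$, by $E(v'y)^2\le\|y\|^2$ and the Cauchy–Schwarz inequality. Since $v'\xi=\|v\|^2=T$ and $\sum_iE(v_i\xi_i)^4\le CA$,
$$\sum_i\phi(v_ie_i)=T+G+O_p(A),$$
where $G=\sum_{i\notin\mathcal E}\psi(v_i,\xi_i)$ and $\psi(s,x)=-s^2(x^2-1)+c_\phi s^3x^3$. Substituting $v_i=k_i\xi_i+\bar v_i$ gives
$$|EG|\le C\sum_ik_i^2+C\sum_{i,j}|k_{ij}|^3\le CA.$$

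To bound the variance, replace $\xi_j$ by an independent copy $\xi_j^*$, and put $z_i=\partial_s\psi(v_i,\xi_i)$. Then $G$ changes by $(\xi_j^*-\xi_j)(H_0z)_j$ plus a remainder. The remainder consists of the higher Taylor terms in the first argument, each carrying a factor $k_{ij}^2$, and the change in the second argument of the $j$th summand. Its $L_2$ norm is at most $Ck_j$.

By (5.6), $E\|H_0z\|^2\le CA$. Also, $\max_j(\xi_j^*-\xi_j)^2\le C\ell$ outside an event of probability $n^{-10}$, and that event contributes $O(1)$ by Hölder's inequality. The Efron–Stein inequality gives $\operatorname{Var}G\le C\ell A\le CA^2$. Thus
$$\sum_i\phi(v_ie_i)=T+O_p(A),\tag{5.7}$$
which proves (i).

*Step 3: the gain from moving away from $v$.* Let $\nabla_i=e_i\phi'(v_ie_i)/2$. For every $i$,
$$\nabla_i=\xi_i-v_i-v_i\chi_i+O\{|y_i|+v_i^2(1+|\xi_i|^3)\}.$$
Here $H(\xi-v)=(H-H_0)\xi$, and $H-H_0$ is a projection of rank at most $|\mathcal E|\le A$. With (5.6), this gives $\|H\nabla\|^2=O_p(A)$.

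Write $w=v+d$ with $d\in V$. Then
$$\sum_i\phi(w_ie_i)\le\sum_i\phi(v_ie_i)+2d'\nabla-c\sum_id_i^2\min(e_i^2,1).\tag{5.8}$$
This is immediate for the quadratic $\phi$. For the logarithm, apply $t-\log(1+t)\ge\min(t^2,1)/4$ at $t=d_i\nabla_i$, and use $|d_i|\le C_1+1$.

We now use the matrix Hoeffding inequality (Tropp (2012, Theorem 1.3)). If $U_i$ are independent centered symmetric $n\times n$ matrices with $U_i^2\preceq B_i^2$, where the $B_i$ are fixed, then
$$P\Big(\Big\|\sum_iU_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{8\|\sum_iB_i^2\|}\Big).$$
For $i\notin\mathcal E$, let $B_i$ be the outer product of the $i$th column of $H$ with itself, and let $U_i$ be $B_i$ times the centered version of $\min(e_i^2,1)$. Then $\|\sum B_i^2\|\le C\ell^{-3}$, so $\|\sum U_i\|=o_p(1)$.

Since $E\min(e_i^2,1)\ge c$ for every $i$, the last sum in (5.8) is, w.h.p., at least $c\|d\|^2$ for all $d\in V$. The gain in (5.8) is therefore at most
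$$2\|d\|\,\|H\nabla\|-c\|d\|^2\le C\|H\nabla\|^2=O_p(A).$$
With (5.7), this proves (ii) and (iii).

*Step 4: the law of $T$.* The mean of $T$ is $\operatorname{tr}H_0=N+O(A)$. Its diagonal part has variance $O(A)$, and its off-diagonal part has variance $2(\operatorname{tr}H_0-\sum k_i^2)$.

A quadratic form with symmetric zero-diagonal matrix, in independent standardized variables with bounded fourth moments, is asymptotically normal if its largest squared eigenvalue is negligible relative to its variance (de Jong (1987, Theorem 5.2)). Here the eigenvalues lie in $[-1,1]$, and (iv) follows. ∎

**Proof of Theorem 3.1.**

*Step 1: choice of the intervals.* For fixed $\zeta\ne1$, set
$$n_\pm=\frac{\zeta nq(\pm1)f_0(\pm1)}{c_a},\qquad s_\pm(t)=\Big(\frac t{n_\pm}\Big)^{2/b},\qquad I_t=[-1+s_-(t),\,1-s_+(t)],$$
for $0<t\le N$. Note that $s_\pm(N)\to0$. The density of $\mu$ at $1-y$, $0<y\le1$, is
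$$\frac1\pi\int_0^N\frac{1\{s_+(t)<y\}\,dt}{\sqrt{\{y-s_+(t)\}\{2-y-s_-(t)\}}}.$$
A beta integral gives
$$\frac1{\pi\sqrt2}\int_0^\infty\frac{1\{s_+(t)<y\}\,dt}{\sqrt{y-s_+(t)}}=c_an_+y^a=\zeta nq(1)f_0(1)y^a.$$
The left endpoint is treated in the same way.

If $\zeta>1$, it follows that $\mu\ge\sqrt\zeta\,\nu$ off $I_N$ for large $n$. If $\zeta<1$, it follows that $\mu\le\sqrt\zeta\,\nu$ on small fixed neighborhoods of $\pm1$. The same bound holds on the rest of $[-1,1]$, where the density of $\mu$ is $O(N)=o(n)$. Thus Lemma 3.1 applies in both cases.

Uniformly in $t\le N$ and $0\le y\le1$, we have $g_{I_t}(1-y)=\{1+o(1)\}\sqrt{2(s_+(t)-y)_+}$. Hence $u\le Cm$ on $[-1,1]$. Moreover,
$$\int_0^s\sqrt{2(s-y)}\,y^a\,dy=\frac{s^{a+3/2}}{(2a+3)c_a},\qquad
\int_0^Ns_\pm(t)^{a+3/2}\,dt=\frac{2a+1}{4(a+1)}\,\frac{N^2s_\pm(N)}{n_\pm}.$$
These give $2n\int u\,dF\sim\zeta^{-1-2/b}\kappa m^2$. Since $n\int u^2dF\le Cm^3$,
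$$2\sum_iu(X_i)=\{\zeta^{-1-2/b}+o(1)\}\kappa m^2+O_p(m^{3/2}).\tag{5.9}$$

*Step 2: localization.* Let
$$K=\max\{N,\lceil n^{1/(b+1)}\rceil\},\qquad m_*=K(K/n)^{1/b},\qquad \rho=m_*\ell^5/K.$$
Then $m_*\asymp\max(m,1)$ and $n\rho^b/K=\ell^{5b}$. Apply Step 1 and Lemma 3.1(i) with degree $K$ and $\zeta=1/2$. W.h.p., for all $\lambda\in\Pi_K$,
$$\min_i\operatorname{sgn}(\tilde\varepsilon_i)\lambda(X_i)\ge-1\quad\Longrightarrow\quad\|\lambda\|_\infty\le\exp(Cm_*\ell^3),\tag{5.10}$$
where the norm is taken on $[-1,1]$.

Put $d(x)=\arccos|x|$. The density of $\arccos X$ at $\vartheta$ is comparable to $d(\cos\vartheta)^b$.

*Claim.* W.h.p., the following holds for all $\lambda\in\Pi_K$ with $\|\lambda\|_\infty\le\exp(2m_*\ell^4)$, and all $x$ with $d(x)\ge4\rho$ and $|\lambda(x)|\ge1/n$. There is an interval $J$ on which $d\ge d(x)/2$ and $|\lambda|\ge|\lambda(x)|/2$. It contains at least $cnd(x)^b/K$ design points with $\tilde\varepsilon_i\ge c$, and at least that many with $\tilde\varepsilon_i\le-c$.

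To prove the claim, let $\mathcal T_{2K}$ be the Chebyshev polynomial of degree $2K$, and put
$$\Omega(\vartheta)=\frac{\mathcal T_{2K}\{\cos(\vartheta/2)/\cos(\rho/2)\}}{\mathcal T_{2K}\{1/\cos(\rho/2)\}}.$$
This is a trigonometric polynomial of degree $K$ with $|\Omega|\le\Omega(0)=1$. For $\rho\le|\vartheta|\le\pi$ we have $|\Omega|\le2e^{-K\rho}=2\exp(-m_*\ell^5)$, because $\sec(\rho/2)\ge\cosh(\rho/2)$.

Let $\vartheta_0=\arccos x$. The modulus of $\lambda(\cos\vartheta)\Omega(\vartheta-\vartheta_0)$ is at least $1/n$ at $\vartheta_0$, and smaller than $1/n$ at distance $\rho$ or more from $\vartheta_0$. Its maximum is therefore attained within $\rho$ of $\vartheta_0$. By Bernstein's derivative inequality, it stays above half its maximum within $1/(4K)$ of the maximizer.

Let $J$ be the image of this arc under the cosine. On $J$ we have $d\ge d(x)-2\rho\ge d(x)/2$, and so $nF(J)\ge cnd(x)^b/K\ge c\ell^5$. Lemma 5.1 completes the proof of the claim.

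*Step 3: leverages.* Let
$$\mathcal E_1=\{i:d(X_i)<4\rho\},\qquad\mathcal E=\{i:d(X_i)<8\rho\}.$$
Then $E|\mathcal E|\le Cn\rho^{b+1}=Cm_*\ell^{5b+5}$. We allow $\mathcal E$ to contain all indices.

Put $\sigma_i=\sigma(X_i)$ off $\mathcal E$, and $\sigma_i=\min(|\tilde\varepsilon_i|,1)$ on $\mathcal E$. Let $e_i=\tilde\varepsilon_i/\sigma_i$, $\xi_i=1\{i\notin\mathcal E\}\varepsilon_i/\sigma_i$, and $y=e-\xi$. For $\varpi\in\{1,\exp(-m_*\ell^4)\}$, let $V^\varpi$ be the space of vectors
$$w_i=\begin{cases}\varpi\sigma_i\lambda(X_i),&i\in\mathcal E_1,\\ \sigma_i\lambda(X_i),&i\notin\mathcal E_1,\end{cases}\qquad\lambda\in\Pi_N.\tag{5.11}$$
Both spaces have dimension $N+1$, and they have the same $H_0$, $v$ and $T$.

If $\|w\|\le1$, then (5.1) gives $\max_i|\lambda(X_i)|\le n^2/\varpi$. By (5.10), $\|\lambda\|_\infty\le\exp(2m_*\ell^4)$. Apply the claim at $x=X_i$, $i\notin\mathcal E$. The indices $j$ that it supplies lie outside $\mathcal E_1$ and have $\sigma_j\ge c$. Hence either $|\lambda(X_i)|<1/n$ or $c\lambda^2(X_i)nd(X_i)^b/K\le1$. Since $h_i=\sup_{\|w\|\le1}w_i^2$, w.h.p.,
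$$h_i\le\frac{CK}{nd(X_i)^b}\le C\ell^{-5}\qquad\text{for all }i\notin\mathcal E.\tag{5.12}$$
The sum of squares of the middle expression has expectation at most
$$\frac{CK^2}n\int_{8\rho\le t\le\pi/2}t^{-b}\,dt\le\frac{CK^2}n\rho^{1-b}\ell\le Cm_*\ell.$$
With (C2), for both spaces,
$$A=O_p(m_*\ell^{5b+5})+o_p(\sqrt N).\tag{5.13}$$

Condition on the design and on $(\varepsilon_i)_{i\in\mathcal E}$. This fixes $V^\varpi$, $y$, and whether (5.12) holds, and it leaves the $\xi_i$ independent. So Lemma 3.2 applies conditionally, on an event whose probability tends to one.

Because $N\ge n^{\delta_0}$, both $m^{3/2}$ and $m_*\ell^k$, for any fixed $k$, are $o(m^2+\sqrt N)$. In particular $A=o_p(m^2+\sqrt N)$.

Lemma 3.2(iii) with $\varpi=1$, together with (2.2), gives $R_N=T+O_p(A)$. If $N=O(n^\delta)$ with $\delta<2/(b+2)$, then $m\le n^{-c}\sqrt N$, so that $A=o_p(\sqrt N)$. Both assertions about $R_N$ now follow from Lemma 3.2(iv).

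*Step 4: upper bound for $W_N$.* Let $\lambda$ be feasible. By (5.1) and (5.10), $\|\lambda\|_\infty\le n^2\exp(Cm_*\ell^3)$. Suppose $d(x)\ge4\rho$ and $|\lambda(x)|\ge1/n$. The polynomial $\lambda$ has constant sign on the interval given by the claim, so some $j$ has $\lambda(X_j)\tilde\varepsilon_j\le-c|\lambda(x)|/2$. Feasibility forces $|\lambda(x)|\le2/c$.

With $\varpi=\exp(-m_*\ell^4)$, the vector (5.11) therefore has bounded coordinates. It also satisfies $w_ie_i>-\varpi$ on $\mathcal E_1$, and $n\varpi\to0$. Lemma 3.2(ii) gives, uniformly over feasible $\lambda$,
$$2\sum_{i\notin\mathcal E_1}\log\{1+\lambda(X_i)\tilde\varepsilon_i\}\le T+O_p(A).$$
On $\mathcal E_1$ we use Lemma 3.1(i), with degree $N$ and any fixed $\zeta<1$. It gives $\log\{1+\lambda(X_i)\tilde\varepsilon_i\}\le u(X_i)+C\ell^3$. Thus
$$W_N\le T+2\sum_iu(X_i)+O_p(A+|\mathcal E|\ell^3).\tag{5.14}$$

*Step 5: lower bound for $W_N$.* Fix $\zeta>1$, and take $\lambda_1\in\Pi_N$ from Lemma 3.1(ii). Let $\lambda_0$ be the polynomial that corresponds to $v$ in (5.11). It vanishes at $X_i$ for $i\in\mathcal E$, and $\lambda_0(X_i)\tilde\varepsilon_i=v_ie_i$ for all $i$.

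If $X_i\notin I_N$, then $d(X_i)\le C(N/n)^{1/b}<8\rho$, so $i\in\mathcal E$. At these points $\lambda_0$ is zero and $\lambda_1(X_i)\tilde\varepsilon_i\ge\exp\{u(X_i)-C\ell^3\}$. At all other points, $|\lambda_1(X_i)\tilde\varepsilon_i|\le\ell/n^2$. By Lemma 3.2(i), $\lambda_0+\lambda_1$ is feasible w.h.p., and
$$W_N\ge T+2\sum_iu(X_i)-O_p(A+|\mathcal E|\ell^3).\tag{5.15}$$

Insert (5.9) and $T=R_N+O_p(A)$ into (5.14) and (5.15). All remainders are $o_p(m^2+\sqrt N)$. Since $\zeta$ can be arbitrarily close to one on either side, (3.2) follows. ∎

**Proof of Corollary 3.1.** We have
$$\frac{m^2}{\sqrt N}=\Big(\frac N{n^{4/(6a+7)}}\Big)^{(6a+7)/(4a+2)}\qquad\text{and}\qquad\frac4{6a+7}<\frac2{2a+3}.$$
Theorem 3.1 therefore gives (3.3), the divergence for $s=\infty$, and the implications from (c) to (a) and (b). If (c) fails, pass to a subsequence along which the ratio tends to some $s\in(0,\infty]$. Both (a) and (b) fail along it. ∎

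**Proof of Theorem 3.2.** Both designs can be written as $X=\mathsf R\cos U$, with $U$ uniform on $(0,2\pi)$ and independent of $\mathsf R\ge0$. For the uniform design, $P(\mathsf R>\rho)=\sqrt{1-\rho^2}$, as is seen by projecting a uniform point on the unit sphere. For the normal design, $P(\mathsf R>\rho)=e^{-\rho^2/2}$.

Let $n_\zeta=\zeta qn$. Define $\rho_t$ by $P(\mathsf R>\rho_t)=t/n_\zeta$, and put $I_t=[-\rho_t,\rho_t]$. Then $\int_0^{n_\zeta}\omega_{I_t}dt=\zeta\nu$. So if $K=N<n_\zeta$, we have $\mu\le\zeta\nu$, with equality off $I_N$.

(i) Let $s<q$, and take $\zeta$ close to one. By Lemma 3.1 and (2.1), w.h.p.,
$$W_N\le2\sum_iu(X_i)+Cn\ell^3\ \text{ if }\zeta<1,\qquad W_N\ge2\sum_iu(X_i)-Cn\ell^3\ \text{ if }\zeta>1.$$
Now
$$\int g_{I_t}\,dF=\int_{\rho_t}^1\operatorname{arccosh}(x/\rho_t)\,dx=\operatorname{artanh}(t/n_\zeta)-t/n_\zeta.$$
Hence $2n\int u\,dF=nn_\zeta\Psi(N/n_\zeta)$. Since $u=O(n)$ on $[-1,1]$, the sum $\sum_iu(X_i)$ differs from its mean by $O_p(n^{3/2})$. Letting $\zeta\to1$ proves the limit.

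If $s>q$, Lemma 5.1 shows that, w.h.p., there are at most $N$ sign changes. Some $\lambda\in\Pi_N$ then has $\lambda(X_i)\tilde\varepsilon_i>0$ for all $i$, and its positive multiples make (2.1) infinite.

(ii) Take $\zeta>1$ and replace $\rho_t$ by $\min(\rho_t,n)$. This affects only $t<n_\zeta e^{-n^2/2}$, so Lemma 3.1(ii) applies, and the effect on the integrals below is negligible. The expected number of design points outside $I_N$ is at most $nN/n_\zeta=O(N)$. Therefore
$$W_N\ge2\sum_iu(X_i)-O_p(N\ell^3).$$
As $\rho\to\infty$,
$$\int g_{[-\rho,\rho]}\,dF\sim\frac{2e^{-\rho^2/2}}{\sqrt{2\pi}}\int_0^\infty\sqrt{2y/\rho}\,e^{-\rho y}\,dy=\frac{e^{-\rho^2/2}}{\rho^2}.$$
Since $\rho_N\to\infty$, it follows that
$$2n\int u\,dF\sim\frac1{\zeta q}\int_0^N\frac{t\,dt}{\log(n_\zeta/t)}\sim\frac{N^2}{2\zeta q\log(n/N)}.$$
From $\operatorname{arccosh}(1+y)\le\sqrt{2y}$ we get $\int g_{[-\rho,\rho]}^2dF\le Ce^{-\rho^2/2}$ for $\rho\ge1$. The Cauchy–Schwarz inequality then gives $n\int u^2dF\le CN^3$. So the fluctuation of the sum is $O_p(N^{3/2})$, which is negligible. Let $\zeta\downarrow1$. ∎

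**Proof of Theorem 4.1.** All quantities are evaluated at $\boldsymbol\theta=0$. Since $|\varepsilon_i|\ge1$, we have $\Sigma_N\succeq\Phi_N$, and so $M_N\preceq\Phi_N$. As $E\operatorname{tr}\Phi_N=N+1$, this gives $\|M_N\|=O_p(N)$. It also gives
$$R_N\le n\hat{\boldsymbol\theta}_N'\Phi_N\hat{\boldsymbol\theta}_N=O_p(N),$$
because the middle term is the squared norm of a projection of the errors of rank $N+1$.

Let $\sigma^2=E\varepsilon^2$. The vector $YP_N(X)$ is centered with covariance $\sigma^2I$. Given the first sample, $\hat R_N$ thus has mean $R_N$ and variance
$$n^2\Big\{\frac{4\sigma^2}{n'}\hat{\boldsymbol\theta}_N'M_N^2\hat{\boldsymbol\theta}_N+\frac{2\sigma^4\operatorname{tr}M_N^2}{n'(n'-1)}\Big\}\le C(\|M_N\|R_N+N\|M_N\|^2)=O_p(N^3).$$
By (4.1) and $nB_N^2\le nL^2N^{-2\beta}=O(\sqrt N)$, we obtain $D^*=O_p(N^{3/2})$.

It remains to show that $W_N/N^{3/2}\to\infty$ in probability. For the normal design this follows from Theorem 3.2(ii). Under (C3), $n\asymp N^{2\beta+1/2}$ gives
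$$m^2/N^{3/2}\asymp N^{1/2-(4\beta-1)/(2a+1)},$$
which diverges when $a>4\beta-3/2$, so Theorem 3.1 applies. Hence $P(0\in\hat C_n)=P(W_N\le D^*)\to0$. ∎

## References

Adcock, B., Platte, R. B. and Shadrin, A. (2019). Optimal sampling rates for approximating analytic functions from pointwise samples. *IMA J. Numer. Anal.* **39**, 1360-1390.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* **190**, 791-802.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711-722.

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23**, 970-983.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261-277.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *J. Econometrics* **117**, 55-93.

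Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* **86**, 41-44.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079-1111.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237-249.

Owen, A. B. (2001). *Empirical Likelihood.* Chapman and Hall/CRC.

Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. *Bernoulli* **19**, 954-981.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356-366.

Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187**, 1213-1228.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.* **165**, 55-88.

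Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11**, 109-111.

Zhu, L.-X., Lin, L. and Chen, Q. (2010). Adaptive global confidence band for nonparametric regression: an empirical likelihood method. *Statist. Sinica* **20**, 1771-1787.
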